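# Adaptive Sampling for Crowdsourced Labeling with Identifiable Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

In crowdsourced labeling, workers differ in reliability, and their reliabilities are hidden. Karger, Oh and Shah found the order of the worst-case budget when workers cannot be reused, and pointed to worker reputation as the way to do better. We determine how much better one can do. If each worker can answer up to $r$ adaptively chosen tasks, the optimal number of answers per task at error rate $\epsilon$ is $\ln(1/\epsilon)/I+O(\ln\ln(1/\epsilon))$, where $I$ is an explicit Gittins index of the worker distribution. The upper bound needs neither gold questions nor knowledge of the distribution, while the lower bound allows both. The algorithm grades workers against its own provisional labels and dismisses the uninformative ones early. We also give non-asymptotic bounds, and show that the largest possible saving from reputation is a factor $\Theta(r)$.

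## 1 Introduction

Inferring labels from the noisy answers of many workers is a basic problem in machine learning (Dawid and Skene, 1979). It arises in image annotation, relevance assessment and content moderation. Every answer is paid for, so the central quantity is the *budget*: the number of answers per task needed to reach a target error rate $\epsilon$.

Karger, Oh and Shah (2014) studied *fleeting* workers, who complete one batch of tasks and cannot be found again. They proved that adaptivity does not improve the order of the worst-case budget, and concluded that adaptive designs need a reputation system to reach their potential. To our knowledge, the optimal budget with such a system has remained unknown, even up to constant factors. A natural approach is to test each worker on gold questions, whose labels are known, and to give real tasks to those who pass. However, test answers cost money, use up the worker's capacity, and say nothing about the unknown labels.

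In this paper, we determine the optimal budget. Our starting point is an idea of Wu et al. (2021) from rank aggregation. Once their algorithm has placed an item with high confidence, it treats that placement as ground truth, grades the recorded responses against it, and eliminates inaccurate users. We apply this idea to provisional labels that are reliable enough for grading but still far from the target accuracy. Each answer then plays two roles. It is evidence about its own task, and it is a test question that sets the weight of the worker's other answers, including the earlier ones.

**Our contributions** are the following:

- We give an algorithm with budget $\ln(1/\epsilon)/I+O(\ln\ln(1/\epsilon))$ for every fixed worker distribution and capacity. It uses no gold questions, does not know the distribution, and needs only $\operatorname{polylog}(1/\epsilon)$ tasks.
- We prove that every scheme needs budget $(\ln(1/\epsilon)-1)/I$. We also find the sharp constant for recovering all labels.
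- For a known distribution with accuracies bounded away from $0$ and $1$, we determine the budget up to logarithmic factors, uniformly in all parameters.
- We show that reputation saves at most a factor $r$ asymptotically, and that this order is attained.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, and Section 5 states the guarantees and compares them with the baselines. Section 6 works out two examples and Section 7 concludes. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$. The divergence between Bernoulli laws is $\mathrm{kl}(p,p')$, and
$$\kappa(p)=\mathrm{kl}(p,1-p)=(2p-1)\ln\frac{p}{1-p}.$$
The function $\kappa$ is convex and satisfies $\kappa(p)\ge\mathrm{kl}(p,1/2)$. A sign vector $x$ has length $|x|$, and $x^{(j)}$ is $x$ with coordinate $j$ flipped. We set $x^{(j)}=x$ if $j>|x|$. Subscripts on $O(\cdot)$ list the parameters on which the constant depends.

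## 2 Related Work

Three lines of research are closest to our problem.

**Budget-optimal task assignment.** We use the model of Karger, Oh and Shah (2014), whose result is recalled in Section 3.2. Khetan and Oh (2016) showed that adaptivity helps when tasks differ in difficulty, again with fleeting workers. For a fixed assignment, Gao, Lu and Zhou (2016) found the exact error exponent when every worker answers all tasks. Liu, Peng and Ihler (2012) and Ok et al. (2016) studied belief propagation. Our weights are the belief propagation messages from a worker to a task when the worker's other tasks are known. These works do not allow a worker's load to depend on that worker's answers.

**Learning who is reliable.** Ho, Jabbari and Vaughan (2013) estimate skills from gold questions and then assign tasks. Massoulié and Xu (2018) and Li et al. (2017) design sequential tests for workers whose response laws are given. Abraham et al. (2013) choose adaptively among several crowds for a single task, and Abraham et al. (2016) use the crowd itself to produce gold labels. The closest method is that of Wu et al. (2021), where a fixed set of users can be queried without limit. The cost of finding a good user is then paid once. With finite capacity it is paid again for every new worker, so it enters the leading constant.

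**Sequential testing and index policies.** Our change-of-measure arguments follow Wald (1945) and Chernoff (1959). Guessing first and confirming afterwards is the method of Yamamoto and Itoh (1979) for channels with feedback. The two terms in our bounds parallel those of Burnashev (1976). The optimal ratio of expected reward to expected time is the index of Gittins (1979), and Lemma B.3 is a standard argument for it (see Weber, 1992). Our contribution is to identify the right reward and to show that its index is attainable without ground truth.

## 3 Preliminaries and Problem Setup

### 3.1 Labeling With Heterogeneous Workers

There are $m$ tasks with unknown labels $t\in\{\pm1\}^m$, and an unlimited supply of workers. Each worker has a hidden accuracy $p$, drawn independently from a distribution $F$ on $[0,1]$. Given $p$, the worker's answers are correct independently with probability $p$. A worker answers at most $r$ tasks, and each task at most once.

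We assume $\mu=\mathbb E[2p-1]>0$, the usual condition that distinguishes $t$ from $-t$. We also assume that $F$ gives positive mass to $(0,1)$, and that $\epsilon\in(0,1/4]$.

**Definition 3.1 (Labeling with identifiable workers).** A *scheme* repeatedly chooses a task and a new or previously used worker, and observes the answer. After $K$ answers it outputs $\hat t$. Its *budget* is $\max_t\mathbb E_t[K]/m$. It is *$\epsilon$-accurate* if
$$\frac1m\sum_{i=1}^m\mathbb P_t(\hat t_i\ne t_i)\le\epsilon\quad\text{for all }t.$$
The infimum of the budgets of $\epsilon$-accurate schemes is $B^*(m,\epsilon)$.

### 3.2 Labeling With Fleeting Workers

A scheme is *fleeting* if it fixes each worker's entire batch before seeing any of that worker's answers. It may still adapt from one worker to the next. Let $B^*_{\rm fleet}(m,\epsilon)$ be the optimal budget of such schemes.

Karger, Oh and Shah (2014) considered the worst case over distributions with $\mathbb E[(2p-1)^2]=q$. For $q$ bounded away from $1$, $r\ge1/q$ and large $m$, they showed that the fleeting budget is $\Theta(q^{-1}\ln(1/\epsilon))$, and that a non-adaptive scheme attains this order. This budget reflects the average worker, even when some workers are far better. This leaves the following question:

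> What is the optimal budget when workers can be identified and selectively retained, and can it be reached without ground truth?

### 3.3 Records and Stopping Rules

The *record* of a worker is the sequence $X^j=(X_1,\dots,X_j)$, where $X_k=+1$ if the $k$-th answer is correct and $X_k=-1$ otherwise. A record $x$ with $s$ plus signs has probability
$$P(x)=\mathbb E\big[p^{s}(1-p)^{|x|-s}\big]>0.$$
Let $\bar p_j=\mathbb E[p\mid X^j]$. For $|x|\le r$ define
$$f_j(x)=\ln\frac{P(x)}{P(x^{(j)})},\qquad G(x)=\sum_{j\le|x|}f_j(x),\qquad H(x)=\ln\big(2^{|x|}P(x)\big).$$
Thus $f_j(x)$ is the evidence that answer $j$ gives for the true label of its task when all other labels are known. Put $\Lambda=\max_{x,j}|f_j(x)|$. If $F$ is supported on $[c,1-c]$, then $\Lambda\le\ln((1-c)/c)$ for every $r$.

A *rule* is a stopping time $\tau\in[r]$ for the sequence $X_1,\dots,X_r$. Its *leaves* are the possible values of $X^\tau$.

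**Definition 3.2 (Indices of a crowd).**
$$I=\max_\tau\frac{\mathbb E\,G(X^\tau)}{\mathbb E\,\tau},\qquad C=\max_\tau\frac{\mathbb E\,H(X^\tau)}{\mathbb E\,\tau},\qquad J=\mathbb E\,\kappa(\bar p_{r-1}).$$

The functions $G$ and $H$ depend only on the numbers of plus and minus signs. Hence $I$ and $C$ can be computed by bisection, using the recursion in Lemma B.3 on $O(r^2)$ states. Lemma B.1 shows that $0<C\le\min\{I,\ln2\}$.

## 4 Adaptive Sampling and Worker Dismissal

We first describe the algorithm for known $F$. Appendix A.2 gives the changes for unknown $F$. The algorithm has three parts:

1. **Label-and-Confirm** (Algorithm 1) is the main procedure.
2. **Confirm** (Algorithm 2) grades workers against provisional labels and collects evidence for those same labels. As $\epsilon\to0$, it spends almost all of the budget.
3. **Screen** (Algorithm 3, Appendix A.1) labels a set of tasks with error probability $e^{-b}$, for an input $b\ge1$. It tests workers on a few reference tasks and handles the real tasks in groups of a fixed size $h\le r$.

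The parameters are
$$L=\ln\frac4\epsilon,\qquad D=\Big\lceil\frac{rL(L+\Lambda)}{I}\Big\rceil,\qquad w=\lceil r^2DL\rceil,\qquad n_0=\Big\lceil\frac{2(L+\ln(rw))}{\mu^2}\Big\rceil .$$

> **Algorithm 1. Main procedure: Label-and-Confirm**
>
> 1. Set aside $r$ *reference tasks*. Label each by the majority vote of $n_0$ fresh workers.
> 2. Arrange the other tasks into as many arrays with $w$ rows and $h$ columns as possible.
> 3. Run Screen on each row with $b=\Lambda+2\ln w$ to obtain provisional labels.
> 4. Run Confirm on each column, using a rule $\tau$ that attains $I$ and the weights $\hat f_j=f_j$. Confirmed tasks keep their provisional labels.
> 5. Run Screen with $b=L$ on the set of all tasks that are neither confirmed nor reference tasks.

> **Algorithm 2. Subroutine: Confirm**
>
> **Input:** $w$ tasks with provisional labels $y_i$, a rule $\tau$, weights $\hat f_j$, and parameters $L,D$.
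>
> 1. Set all scores $s_i$ to $0$. A task is *active* if $s_i<L$ and it has been on fewer than $D$ slates.
> 2. While there are $r$ active tasks $i_1,\dots,i_r$, no two of which have shared a slate:
>    - Make these tasks the *slate* of a fresh worker, and ask them in order.
>    - Grade answer $j$ as $z_j=+1$ if it equals $y_{i_j}$, and as $z_j=-1$ otherwise.
>    - Dismiss the worker as soon as $z$ is a leaf of $\tau$.
>    - For every $j\le|z|$, add $\hat f_j(z)$ to $s_{i_j}$.
> 3. Declare the tasks with $s_i\ge L$ confirmed.

A task counts as being on a slate even if the worker is dismissed before reaching it.

The danger in this design is that wrong provisional labels might confirm each other. They have probability only polynomially small in $L$, whereas the target error is $e^{-L}$, so a union bound cannot exclude them. Two features control this. The provisional errors within a column are independent, because its tasks come from different rows. Also, two tasks share at most one slate, so one wrong label distorts at most one term in the score of any other task.

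## 5 Theoretical Analysis

We now bound the budget of the algorithm, show that it is optimal, and compare it with the baselines.

### 5.1 Budget of Algorithm 1

**Theorem 5.1.** For all $F$, $r$ and $\epsilon$, and every $m\ge2rwL+rn_0$, Algorithm 1 mislabels each task with probability at most $\epsilon$. Its budget is at most
$$\frac{\ln(1/\epsilon)}{I}+O\!\left(\frac{\ln(2r)\,\big(\Lambda+\ln(rL/C)\big)}{C}\right),$$
where the implied constant is absolute.

*Proof.* When all provisional labels in a column are correct, the total score grows at rate $I$ per answer. Each score stops below $L+\Lambda$, which gives the first term. The other steps give the second. Appendix B.2 contains the details. ∎

The required number of tasks is polynomial in $r$, $\Lambda$, $1/\mu$ and $\ln(1/\epsilon)$. The same leading term is attainable without knowing $F$.

**Theorem 5.2.** There is a scheme that is given only $(m,r,\epsilon)$ and has the following property. For every $F$ and $r$ there is $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and $m\ge L^8$, it mislabels each task with probability at most $\epsilon$ and has budget at most
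$$\frac{\ln(1/\epsilon)}{I}+O_{F,r}\big(\ln\ln(1/\epsilon)\big).$$

*Proof.* The scheme is in Appendix A.2 and its analysis is in Appendix B.3. ∎

### 5.2 A Matching Lower Bound

The next theorem allows the scheme to know $F$ and to use an unlimited supply of gold questions. Answers to gold questions count toward the budget and the capacity.

**Theorem 5.3.** For every $m$, every $\epsilon$-accurate scheme has budget at least
$$\max\left\{\frac{\ln(1/\epsilon)-1}{I},\ \frac1{8C}\right\}.$$
If $\delta\in(0,1/4)$ and a scheme satisfies $\mathbb P_t(\hat t\ne t)\le\delta$ for all $t$, then its budget is at least
$$\frac{(1-4\delta)\ln\big(m/(4\delta)\big)-1}{I}.$$
For fleeting schemes, both statements hold with $J$ in place of $I$.

*Proof.* The total evidence for the true labels can be summed over tasks or over workers. Accuracy forces the first sum to be large, and the index limits the second. See Appendix B.4. ∎

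Theorems 5.2 and 5.3 answer the question of Section 3.2.

**Corollary 5.4.** Fix $F$ and $r$. As $\epsilon\to0$, uniformly over $m\ge L^8$,
$$B^*(m,\epsilon)=\frac{\ln(1/\epsilon)}{I}+O_{F,r}\big(\ln\ln(1/\epsilon)\big).$$
If $\delta\to0$ and $\ln(1/\delta)\le m^{1/9}$, then the optimal expected number of answers for recovering all labels with probability $1-\delta$ is $(1+o(1))\,m\ln(m/\delta)/I$.

The upper bound in the second statement is Theorem 5.2 with $\epsilon=\delta/m$.

**Remark 5.5.** Theorems 5.1 and 5.3 also apply when $F$ and $r$ vary with $\epsilon$. If $F$ is supported on $[c,1-c]$ and $m$ is as in Theorem 5.1, they show that $B^*$ equals
$$\frac{\ln(1/\epsilon)}{I}+\frac1C$$
up to a factor $O_c(\ln(2r)\ln(rL/C))$.

### 5.3 Comparison of Budgets Among Different Schemes

There are two natural baselines. One is the best fleeting scheme. The other is an oracle that hires only the most informative workers, and so collects evidence at rate $\kappa^*=\sup_{p\in\operatorname{supp}F}\kappa(p)$.

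**Proposition 5.6.**

1. For fixed $F$ and $r$, we have $B^*_{\rm fleet}(m,\epsilon)/B^*(m,\epsilon)\to I/J$ as $\epsilon\to0$ with $m\ge L^8$.
2. We always have $J\le\mathbb E\,\kappa(p)$ and $J\le I\le\min\{rJ,\kappa^*\}$.
3. If $F$ is supported on $[c,1-c]$ for some $c>0$, then $J\to\mathbb E\,\kappa(p)$ and $I\to\kappa^*$ as $r\to\infty$.

*Proof.* See Appendix B.5. ∎

The asymptotic value of reputation is therefore exactly $I/J\in[1,r]$. As the capacity grows, fleeting schemes approach the average rate of the crowd, and our algorithm approaches the rate of the oracle.

**Remark 5.7.** The lower bound allows a scheme to keep a database of workers and return to any of them. Our algorithm never returns to a worker. At a given capacity, the whole first-order benefit of reputation comes from the ability to end a session early. Gold questions bring no further first-order benefit.

## 6 Examples

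We evaluate the indices analytically for two standard crowds.

**Experts among spammers.** Fix $p_0\in(1/2,1)$. Let a fraction $\alpha\le1/2$ of the workers have accuracy $p_0$, and let the rest have accuracy $1/2$. All constants in this example may depend on $p_0$.

**Proposition 6.1.** There is a constant $c_0$ such that, if $r\ge c_0\ln(1/\alpha)$, then both $I$ and $C$ are $\Theta(\min\{1,\alpha r\})$, while $J=O(\alpha)$.

The proof is in Appendix B.5. Suppose also that $\ln(1/\epsilon)\ge\ln^2(r/\alpha)$ and that $m$ is as in Theorem 5.1. Then Theorems 5.1 and 5.3 give
$$B^*=\Theta\!\left(\Big(1+\frac1{\alpha r}\Big)\ln\frac1\epsilon\right),\qquad B^*_{\rm fleet}=\Omega\!\left(\frac1\alpha\ln\frac1\epsilon\right).$$
Taking $\alpha=1/r$ shows that the bound $I/J\le r$ has the right order.

**Rare perfect workers.** Now let the experts have accuracy $1$, fix $r$, and let $\alpha\to0$. Consider the rule that stops at the first wrong answer, or after $r$ answers. It has $\mathbb E\tau\le2+o(1)$.

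Each divergence $d_j(\tau)$ in Lemma B.1 is a sum over leaves of nonnegative terms $a\ln(a/a')-a+a'$, where $a=P(z)$ and $a'=P(z^{(j)})$. The all-correct leaf has $a'=(1-\alpha)2^{-r}$ and $a=a'+\alpha$, so it contributes $(1+o(1))\alpha^22^{r-1}$. Hence
$$I\ge(1-o(1))\,r\alpha^22^{r-2}.$$
On the other hand, $C\le\mathbb EH(X^r)\le\alpha^22^r$, by bounding the divergence from the uniform law by the $\chi^2$-divergence. Thus $I/C\ge(1-o(1))\,r/4$, and the term $1/C$ in Remark 5.5 cannot be dropped.

This example also shows why the grading is retroactive. If each answer were weighted using only the answers before it, a worker would contribute expected evidence $\mathbb E\sum_{0\le j<\tau}\kappa(\bar p_j)$. Here every $\bar p_j$ tends to $1/2$, so by (1) below this is at most $(4+o(1))\,C\,\mathbb E\tau$ for every rule. That rate is smaller than $I$ by a factor $\Omega(r)$.

## 7 Conclusions

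We determined the optimal budget for binary labeling with identifiable workers of finite capacity. Its leading constant is the reciprocal of a Gittins index, and it is attained by grading workers against the algorithm's own provisional labels.

Some questions remain. The second-order term is only located between $-O(1)$ and $O(\ln\ln(1/\epsilon))$. The guarantee for unknown $F$ is asymptotic, with a threshold $\epsilon_0$ that depends on $F$ and $r$. It would also be natural to treat multiclass confusion matrices and tasks of unequal difficulty.

## Appendix A: More Details About the Algorithm

### A.1 The Screening Subroutine

Let $\theta_j=2\bar p_j-1$. The chain rule gives, for every rule $\tau$,
$$\mathbb EH(X^\tau)=\sum_{j=0}^{r-1}\mathbb E\big[\mathbf 1\{\tau>j\}\,\mathrm{kl}(\bar p_j,1/2)\big].\tag{1}$$
We will use the standard bounds $\theta_j^2/2\le\mathrm{kl}(\bar p_j,1/2)\le\theta_j^2$.

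Let $\sigma$ be a rule attaining $C$, and put $v_j=\mathbb E[\mathbf 1\{\sigma>j\}\theta_j^2]$. Partition $\{0,\dots,r-1\}$ into the $\lambda=1+\lfloor\log_2r\rfloor$ sets
$$\{j:2^a\le r-j<2^{a+1}\},\qquad a=0,\dots,\lambda-1.$$
Let $R$ be the set with the largest value of $\sum_{j\in R}v_j$. Define $h=|R|$ and $v=h^{-1}\sum_{j\in R}v_j$. Then $j+h\le r$ for all $j\in R$, and by (1),
$$v\le1,\qquad hv\ge C\,\mathbb E\sigma/\lambda.\tag{2}$$

> **Algorithm 3. Subroutine: Screen**
>
> **Input:** a set of tasks and a number $b\ge1$.
>
> 1. Split the tasks into groups of size $h$. The last group may be smaller.
> 2. For each group, hire $n=\lceil2b/v\rceil$ fresh workers. For each of them:
>    - Draw $j$ uniformly from $R$.
>    - Ask and grade reference tasks until $\sigma$ stops or $j$ answers have been given.
>    - If $\sigma>j$, ask every task of the group. An answer $Y$ casts the vote $Y\ln(\bar p_j/(1-\bar p_j))$.
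> 3. Label each task by the sign of its total vote, breaking ties arbitrarily.

**Lemma A.1.** Suppose the reference labels are correct. On $k$ tasks, Screen mislabels each task with probability at most $e^{-b}$ and uses at most $h\lceil k/h\rceil\cdot6\lambda b/C$ answers in expectation. Whatever the reference labels, it never uses more than $r$ times this bound.

*Proof.* Fix a task $i$. Let $\xi$ be one worker's vote on it, with $\xi=0$ if no vote is cast. Given the first $j$ answers, each later answer is correct with probability $\bar p_j$. Since $2\sqrt{\bar p_j(1-\bar p_j)}\le1-\theta_j^2/2$, we get $\mathbb Ee^{-t_i\xi/2}\le1-v/2$. The workers are independent, so Markov's inequality bounds the error probability by $(1-v/2)^n\le e^{-b}$.

A worker gives at most $\mathbb E\sigma+\sum_{j\in R}\mathbb P(\sigma>j)\le2\mathbb E\sigma$ answers in expectation, and never more than $r$. By (2), $n\le3b/v$ and $2n\,\mathbb E\sigma\le6\lambda bh/C$. Both cost bounds follow. ∎

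### A.2 The Scheme for an Unknown Crowd

We modify Algorithm 1 as follows.

1. Label each reference task by the majority vote of $\lceil L^2\rceil$ fresh workers. Then let $\lceil L^8\rceil$ further workers answer all $r$ reference tasks. Let $\hat P(x)$ be the fraction of them whose graded record begins with $x$.
2. Set $\Lambda'=\ln L$, $D=\lceil L^{5/2}\rceil$, $w=\lceil r^2DL\rceil$ and $h=1$. Use $\Lambda'$ in place of $\Lambda$.
3. Let $\hat f_j(x)$ be $\ln(\hat P(x)/\hat P(x^{(j)}))$ clipped to $[-\Lambda',\Lambda']$. Let $\tau$ maximize the ratio that defines $I$, computed from $\hat P$. If $\hat P$ vanishes somewhere, use zero weights and $\tau\equiv r$.
4. Replace Screen by a majority vote of $\lceil8b/\hat\mu^2\rceil$ fresh workers per task, where $\hat\mu=\max\{2\hat P(+1)-1,\ 1/L\}$.

## Appendix B: Proof of Main Results

### B.1 Properties of the Indices

Fix a rule $\tau$ and $j\in[r]$. If the $j$-th grade is inverted before the rule sees it, the rule stops at a leaf $z$ with probability $P(z^{(j)})$. So $P(z)$ and $P(z^{(j)})$ both define probability laws on the leaves. Their divergence is
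$$d_j(\tau)=\sum_{z\text{ leaf}}P(z)f_j(z).$$

**Lemma B.1.** For every rule, $\mathbb EG(X^\tau)=\sum_{j=1}^rd_j(\tau)$ and
$$\mathbb E\big[\mathbf 1\{\tau\ge j\}\,\kappa(\bar p_{j-1})\big]\le d_j(\tau)\le\min\{J,\ \kappa^*\,\mathbb P(\tau\ge j)\}.\tag{3}$$
For a constant $k\in[r]$, we have $\mathbb EG(X^k)=k\,\mathbb E\kappa(\bar p_{k-1})\le kJ$. Finally, $0<C\le\min\{I,\ln2\}$.

*Proof.* The first identity is the definition of $G$. By exchangeability, $\mathbb Ef_j(X^k)=\mathbb Ef_k(X^k)=\mathbb E\kappa(\bar p_{k-1})$ for $j\le k$. This quantity is nondecreasing in $k$, because $(\bar p_k)$ is a martingale and $\kappa$ is convex.

For (3), we use the data processing inequality twice. Cutting the stopped record after position $j$ gives the lower bound. The stopped record is a function of the full record of length $r$, which gives $d_j(\tau)\le J$.

For a worker of fixed accuracy $p$, the two stopped laws have divergence $\kappa(p)\,\mathbb P(\tau\ge j\mid p)$. Joint convexity of the divergence gives the remaining bound in (3).

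Comparing the lower bound in (3) with (1) yields $C\le I$. Equation (1) also gives $C\le\ln2$, and the rule $\tau\equiv1$ gives $C\ge\mu^2/2$. ∎

### B.2 Budget of the Proposed Algorithm

The next lemma analyzes Confirm. It allows approximate weights so that it also covers unknown $F$.

**Lemma B.2.** Suppose a rule $\tau$, weights $\hat f_j$, numbers $\Lambda',I'>0$ and an integer $D$ satisfy
$$|\hat f_j|\le\Lambda',\qquad|\hat f_j-f_j|\le\frac1D,\qquad\mathbb E\sum_{j\le\tau}\hat f_j(X^\tau)\ge I'\,\mathbb E\tau,\qquad D\ge\frac{rL(L+\Lambda')}{I'}.$$
Run Confirm on $w=\lceil r^2DL\rceil$ tasks whose provisional labels are wrong independently, each with probability at most $\eta=e^{-\Lambda'}w^{-2}$. Then:

1. It never uses more than $wD$ answers, and it uses at most $w\big((L+\Lambda')/I'+1\big)$ in expectation.
2. The expected number of unconfirmed tasks is at most $3w/L$.
3. Each task is confirmed with a wrong label with probability at most $e^{-L}$.

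*Proof.* Let $W$ be the set of tasks with wrong provisional labels, so $\mathbb P(W\ne\emptyset)\le1/w$. Let $K$ be the number of answers. Every task is on at most $D$ slates, so $K\le wD$. Every worker gives at least one answer, so there are at most $K$ slates.

*Part 1.* Given $W=\emptyset$, the graded records are independent copies of $X^\tau$. Hence the total score minus $I'$ times the number of answers is a submartingale, indexed by the workers. The number of workers is bounded, and each final score is at most $L+\Lambda'$. Optional stopping gives
$$\mathbb E[K\mid W=\emptyset]\le w(L+\Lambda')/I'.\tag{4}$$
The event $W\neq\emptyset$ contributes at most $wD/w\le w$ to $\mathbb EK$.

*Part 2.* An unconfirmed task has either been on $D$ slates or is still active at the end. There are at most $rK/D$ tasks of the first kind. By (4), their expected number given $W=\emptyset$ is at most $w/L$.

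Choosing an active task for a new slate rules out at most $1+(r-1)D\le rD$ tasks, including itself. If $r^2D$ tasks were active, a slate could therefore be chosen greedily. So fewer than $r^2D\le w/L$ tasks are of the second kind. The event $W\ne\emptyset$ adds at most $1\le w/L$ to the expectation.

*Part 3.* Fix a task $i$ and condition on a set $W$ containing $i$. Call a slate containing $i$ *clean* if it contains no other member of $W$, and *tainted* otherwise. There are at most $D$ clean slates. There are at most $|W|-1$ tainted slates, because two tasks share at most one slate.

Suppose $i$ has position $j$ on a clean slate. Only the $j$-th grade is inverted, so the graded record has law $P(z^{(j)})$. The increment $\Delta$ of $s_i$ is at most $f_j(z)+1/D$. This also holds when position $j$ is not reached, since then $\Delta=f_j(z)=0$. Therefore
$$\mathbb E[e^{\Delta}\mid\text{past}]\le e^{1/D}\sum_{z\text{ leaf}}P(z^{(j)})\,\frac{P(z)}{P(z^{(j)})}=e^{1/D}.$$
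On a tainted slate, $\Delta\le\Lambda'$.

Let $a$ and $a'$ count the clean and tainted slates so far. Then $\exp(s_i-a/D-\Lambda'a')$ is a nonnegative supermartingale starting at $1$. Markov's inequality at termination gives
$$\mathbb P(i\text{ is confirmed}\mid W)\le e^{1-L}\,e^{\Lambda'(|W|-1)}.$$
We now average over $W$, using independence of the provisional errors:
$$\mathbb P(i\in W,\ i\text{ is confirmed})\le\eta\,(1+\eta e^{\Lambda'})^{w-1}e^{1-L}\le w^{-2}e^{1+1/w}e^{-L}\le e^{-L}.$$
The last step holds because $L\ge\ln16$ implies $w\ge3$. ∎

**Proof of Theorem 5.1.** Let $\mathcal E$ be the event that all reference labels are correct. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le re^{-n_0\mu^2/2}\le e^{-L}/w.$$
Condition on $\mathcal E$ and write $b=\Lambda+2\ln w$. Different rows use different workers. By Lemma A.1, the provisional errors in a column are therefore independent, each with probability at most $e^{-b}$. So Lemma B.2 applies with $\Lambda'=\Lambda$ and $I'=I$.

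A task can be mislabeled only if $\mathcal E$ fails, a wrong label is confirmed, or step 5 errs. The total probability is at most $3e^{-L}\le\epsilon$.

Step 1 always uses $rn_0\le m$ answers. Given $\mathcal E$, the other expected costs are as follows.

- Step 3 uses at most $6\lambda bm/C$ answers, by Lemma A.1.
- Step 4 uses at most $m((L+\Lambda)/I+1)$ answers, by Lemma B.2.
- Step 5 receives the unconfirmed tasks and fewer than $wr$ tasks outside the arrays. Their number $k$ satisfies $\mathbb E[k]+r\le3m/L+2wr\le4m/L$. So this step uses at most $24\lambda m/C$ answers.

On $\mathcal E^c$, steps 3–5 use at most $m(6r\lambda(b+L)/C+D)$ answers. Since $w\ge rDL$, this adds at most $6\lambda(b+1)/C+1$ to the budget. The budget is thus at most
$$\frac{L+\Lambda}{I}+3+\frac{\lambda(12b+30)}{C}.$$
Finally, $C\le\min\{I,\ln2\}$ implies $b=O(\Lambda+\ln(rL/C))$ and gives the stated form. ∎

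### B.3 Proof of Theorem 5.2

In this proof, constants depend on $F$ and $r$, and $L$ is sufficiently large. Let $\mathcal E$ be the event that the reference labels are correct and $|\hat P(x)-P(x)|\le L^{-3}$ for all $|x|\le r$. By Hoeffding's inequality,
$$\mathbb P(\mathcal E^c)\le re^{-L^2\mu^2/2}+2^{r+2}e^{-2L^2}=e^{-\Omega(L^2)}.$$

Condition on any outcome of step 1 of Appendix A.2 that lies in $\mathcal E$. Since $\min_xP(x)>0$, the clipping is inactive and $|\hat f_j-f_j|=O(L^{-3})\le1/D$.

For every rule $\tau$, the ratio computed from $\hat P$ is within $O(L^{-3})$ of $\mathbb EG(X^\tau)/\mathbb E\tau$. So is the ratio $\mathbb E\sum_{j\le\tau}\hat f_j(X^\tau)/\mathbb E\tau$. There are finitely many rules, so the chosen one satisfies the third hypothesis of Lemma B.2 with $I'=I-O(L^{-3})$. The fourth hypothesis holds because $D\ge L^{5/2}$.

We also have $\mu/2\le\hat\mu\le2\mu$. Hence a majority vote with parameter $b$ costs $O(b)$ answers and errs with probability at most $e^{-b}$, independently across tasks. Lemma B.2 now applies, and each task is mislabeled with probability at most $2e^{-L}+e^{-\Omega(L^2)}\le\epsilon$.

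The estimation step costs $O(L^8)/m=O(1)$ per task. Given $\mathcal E$, the other expected costs per task are:

- $O(\Lambda'+\ln w)=O(\ln L)$ for the provisional labels;
- $(L+\ln L)/I'+1=L/I+O(\ln L)$ for Confirm;
- $(3/L+w/m)\cdot O(L)=O(1)$ for the remaining tasks.

On $\mathcal E^c$, the cost per task is at most a polynomial in $L$, because $\hat\mu\ge1/L$ and $D=\lceil L^{5/2}\rceil$. This event therefore adds $o(1)$ to the budget. ∎

### B.4 Lower Bound Analysis

We first show that switching between workers cannot beat the best rule for a single worker. Let $x_u$ denote the final record of worker $u$, graded against the true labels.

**Lemma B.3.** Let $\Phi$ be a function on records with $\Phi(\emptyset)=0$, and let $\nu=\max_\tau\mathbb E\Phi(X^\tau)/\mathbb E\tau$. For every $t$, every scheme with $\mathbb E_tK<\infty$ satisfies
$$\mathbb E_t\sum_u\Phi(x_u)\le\nu\,\mathbb E_tK.$$

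*Proof.* Set $V(x)=\Phi(x)$ for $|x|=r$. For $|x|=j<r$, set
$$V(x)=\max\big\{\Phi(x),\ \mathbb E[V(X^{j+1})\mid X^j=x]-\nu\big\}.$$
Backward induction gives $V(\emptyset)=\max\{0,\max_\tau\mathbb E[\Phi(X^\tau)-\nu\tau]\}=0$.

Given $t$, the likelihood of the past factorizes over workers. So the conditional law of a worker's next grade depends only on that worker's record. It follows that the sum of $V$ over the current records, minus $\nu$ times the number of answers so far, is a supermartingale. It starts at $0$ and has bounded increments. Optional stopping at $K$ and the inequality $V\ge\Phi$ complete the proof. ∎

**Proof of Theorem 5.3.** We may assume that the budget is finite. Draw $t$ uniformly from $\{\pm1\}^m$, and let $\omega$ be the transcript, including the scheme's random seed. The budget is at least $\mathbb EK/m$. Given the seed, a possible transcript has probability $Q_t(\omega)=\prod_uP(x_u)$. Define
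$$S_i=\ln\frac{Q_t(\omega)}{Q_{t^{(i)}}(\omega)}.$$
Define $S_i$ for gold questions in the same way, by flipping the corresponding coordinates of the records.

In every case the denominator sums to at most $1$ over transcripts. Thus $\mathbb Ee^{-S_i}\le1$, and so $\mathbb ES_i\ge0$. A worker answers each task at most once, so the sum of $S_i$ over all tasks and gold questions equals $\sum_uG(x_u)$. Sum and expectation may be exchanged because $\sum_i|S_i|\le\Lambda K$. Lemma B.3 gives
$$\sum_{i=1}^m\mathbb ES_i\le\mathbb E\sum_uG(x_u)\le I\,\mathbb EK.\tag{5}$$
For a fleeting scheme, a worker with a batch of size $k$ contributes at most $kJ$ in conditional expectation, by Lemma B.1. In that case (5) holds with $J$ in place of $I$.

*The first term.* Let $\epsilon_i=\mathbb P(\hat t_i\ne t_i)$. The quantity $\mathbb ES_i$ is the divergence between two laws of $(t,\omega)$, in which $\omega$ is drawn from $Q_t$ and from $Q_{t^{(i)}}$ respectively. The event $\{\hat t_i\ne t_i\}$ has probabilities $\epsilon_i$ and $1-\epsilon_i$ under these laws. Data processing and convexity give
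$$\frac1m\sum_{i=1}^m\mathbb ES_i\ge\frac1m\sum_{i=1}^m\kappa(\epsilon_i)\ge\kappa(\epsilon).$$
For $\epsilon\le1/4$ we have $\kappa(\epsilon)\ge(1-2\epsilon)\ln(1/\epsilon)-\epsilon\ge\ln(1/\epsilon)-1$. Now apply (5).

*The second term.* Given the seed, the weights $2^{-K}$ sum to at most $1$ over transcripts. Hence the mutual information between $t$ and $\omega$ is at most
$$\mathbb E\ln\frac{Q_t(\omega)}{2^{-K}}=\mathbb E\sum_uH(x_u)\le C\,\mathbb EK,$$
by Lemma B.3. Since the labels are independent, Fano's inequality bounds the same mutual information below by
$$\sum_{i=1}^m\mathrm{kl}(\epsilon_i,1/2)\ge m\,\mathrm{kl}(1/4,1/2)\ge m/8.$$

*Recovering all labels.* Let $\pi(\cdot\mid\omega)$ be the posterior law of $t$, and put $U=\sum_{i=1}^me^{-S_i}$. Summing the posterior over $t$ and its $m$ neighbors gives $\pi(t\mid\omega)(1+U)\le1$. Moreover,
$$\mathbb E\,\pi(t\mid\omega)=\mathbb E\sum_{t'}\pi(t'\mid\omega)^2\ge\mathbb E\,\pi(\hat t\mid\omega)^2\ge(1-\delta)^2.$$
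Therefore $\mathbb E[U/(1+U)]\le2\delta$, and so $\mathbb E\min\{U,1\}\le4\delta$. In particular, $a=\mathbb P(U>1)\le4\delta$. We also have $\mathbb EU\le m$. Jensen's inequality on the events $\{U>1\}$ and $\{U\le1\}$ yields
$$\mathbb E\ln U\le a\ln\frac ma+(1-a)\ln\frac{4\delta}{1-a}\le a\ln m+(1-a)\ln(4\delta)+\ln2.$$
By concavity of the logarithm, $m^{-1}\sum_iS_i\ge\ln m-\ln U$. Thus
$$\frac1m\sum_{i=1}^m\mathbb ES_i\ge(1-4\delta)\ln\frac{m}{4\delta}-1,$$
and (5) completes the proof. ∎

### B.5 Proofs of Propositions 5.6 and 6.1

**Proof of Proposition 5.6.** For part 1, run the scheme of Appendix A.2 with $\tau\equiv r$. It is fleeting, and the proof in Appendix B.3 bounds its budget by $L/J+O_{F,r}(\ln L)$. Theorem 5.3 gives the matching lower bound. Dividing by the expression in Corollary 5.4 proves the claim.

For part 2, Jensen's inequality gives $J\le\mathbb E\kappa(p)$, and the rule $\tau\equiv r$ gives $J\le I$. Summing the upper bounds in (3) gives $\mathbb EG(X^\tau)\le\min\{rJ,\kappa^*\mathbb E\tau\}$ for every rule. Since $\mathbb E\tau\ge1$, the last inequality follows.

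For part 3, $\bar p_n\to p$ almost surely, so $J\to\mathbb E\kappa(p)$ by bounded convergence. Fix $\gamma\in(0,\kappa^*)$. Choose $n\ge1$ such that the event $\{\kappa(\bar p_n)>\kappa^*-\gamma\}$ has probability $a>0$. For $r>n$, consider the rule that continues to $r$ on this event and otherwise stops at $n$. Since $\kappa(\bar p_j)$ is a submartingale, (3) gives
$$I\ge\frac{(r-n)\,a\,(\kappa^*-\gamma)}{n+(r-n)a}.$$
Let $r\to\infty$ and then $\gamma\to0$. ∎

**Proof of Proposition 6.1.** Lemma B.1 and Proposition 5.6 give $J\le\alpha\kappa(p_0)$ and $C\le I\le\kappa(p_0)\min\{1,\alpha r\}$. It remains to bound $C$ from below.

Let $Z_j$ be the log-likelihood ratio of accuracy $p_0$ against accuracy $1/2$ for the record $X^j$. Let $\tau$ be the first time that $Z_j\le-1$, capped at $r$. For a spammer, $Z_j$ is a random walk with negative drift and bounded steps. Wald's identity bounds its expected stopping time by a constant $c_1$. Hence $\mathbb E\tau\le c_1+\alpha r$.

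For an expert, $e^{-Z_j}$ is a nonnegative martingale with mean $1$. So the walk ever reaches $(-\infty,-1]$ with probability at most $1/e$. The walk has positive drift, so for large enough $c_0$, Hoeffding's inequality gives $\mathbb P(Z_j<\ln(1/\alpha))\le0.1$ for every $j\ge(r-1)/2$.

Thus, for each integer $j$ with $(r-1)/2\le j\le r-1$, an expert has $\tau>j$ and $Z_j\ge\ln(1/\alpha)$ with probability at least $1/2$. On that event the posterior probability of being an expert is at least $1/2$, so $\theta_j\ge(2p_0-1)/2$. There are at least $r/2$ such values of $j$, and (1) gives
$$C\ge\frac{\alpha r(2p_0-1)^2/32}{c_1+\alpha r}=\Omega(\min\{1,\alpha r\}).\qquad∎$$
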